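# Editing Without Erasing: The Token Cost of Revision in Masked Diffusion Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models write each token once, whereas uniform diffusion and lookahead editing can revise what they have written. Revision is often credited with greater expressivity. We compare the two at equal numbers of token writes, in the circuit model of decoding over a fixed vocabulary, and find that the deciding resource is the choice of order.

First, consider any editing decoder with $W$ positions, $D$ rounds and at most $m$ token changes, and let $M=W+D+m$. A masked decoder that chooses where to unmask reproduces its output distribution exactly with $O(M)$ tokens. Second, if blocks of $B\le M/\log^2M$ tokens must be committed from left to right, black-box simulation of deterministic editing costs $\Theta(M\log(M/B))$ tokens. Third, for $\mathsf{AC}^0$ denoisers, which model constant-precision transformers, a logarithmic gap holds unconditionally. On inputs of length $n$ and for $n^{\varepsilon}\le k\le n^{1-\varepsilon}$, following $k$ pointers takes $\Theta(k)$ tokens in an adaptive order. It takes $\Theta(k\log n)$ tokens from left to right, and $\Omega(k\log n)$ under every input-independent schedule. The results concern what decoders can compute, not what training finds.

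## 1 Introduction

Autoregressive models (ARMs) write tokens in a fixed order and never change them. Diffusion language models relax both rules. Masked diffusion models (MDMs) fill positions in any order, and uniform diffusion models (UDMs) also overwrite tokens (Austin et al., 2021). Many recent systems decode one block at a time, which confines both freedoms to a short window (Arriola et al., 2025).

Zhou et al. (2026) describe a trade-off between the two families. Building on Amin et al. (2025), they note that the transition schedule of a standard MDM does not depend on the denoiser, so it need not be learned. They then show that MDMs with constant block size and $O(\log n)$ steps stay in $\mathsf{TC}^0$, while UDMs with polynomially many revisions compute all of $\mathsf{NC}^1$. They ask whether the expressivity of revision is compatible with the simple schedule of masking. Their method, Lookahead Editing (LED), adds a rewritable proposal to the current block. Their two expressivity theorems give the models very different budgets, so they do not identify the source of the advantage.

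Other comparisons also leave this open. Jiang et al. (2025) and Zhang et al. (2026) prove that revision saves sampling rounds when few extra positions are available. Yang et al. (2025) show that a masked model can store a whole computation history. They also simulate any-order decoding from left to right by emitting each position together with its token. Over a fixed vocabulary, however, a position costs $\log W$ tokens. The elementary simulations of an editing decoder therefore use $WD$ tokens, by copying the canvas in every round, or about $m\log W$ tokens, by logging every change.

We determine the cost of revision up to constant factors.

- **Erasure is unnecessary.** A masked decoder with an adaptive order pays $O(1)$ tokens per change, amortized, and simulates stochastic editing exactly (Theorem 3.1).
- **Blocks cost a logarithm.** For deterministic editing and block size $B\le M/\log^2M$, the optimal black-box overhead is $\Theta(\log(M/B))$. A rewritable proposal inside the block, with a constant number of lookahead steps, does not reduce it (Theorem 3.2).
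- **Fixed schedules cost a logarithm.** For $\mathsf{AC}^0$ denoisers, the number of tokens plus the number of bits carried by the schedule is $\Omega(k\log n)$ on $k$-step pointer chasing. This needs no black-box or complexity assumption (Theorem 3.3).

In this model, and at constant precision, the question of Zhou et al. thus has a two-part answer. Masking attains the expressivity of revision at constant overhead. A denoiser-independent schedule cannot.

## 2 Preliminary

### 2.1 Diffusion Language Models as Decoders

Logarithms are base two, and all vocabularies have constant size. A *decoder* has an input $x\in\{0,1\}^n$ and a canvas $y$ with a fixed initial value. In round $t=0,1,\dots$, all positions are updated in parallel:
$$y_i\leftarrow\Phi_i(x,y,t,\omega_{t,i}).$$
The coins $\omega_{t,i}$ are independent. We call $\Phi$ the *denoiser*, and it includes the sampling rule. The output is a designated suffix of the final canvas. Canvas lengths and round counts are at most polynomial in $n$.

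An *editing decoder* has no further restriction. Suppose it has $W$ positions, runs for $D$ rounds, and changes at most $m$ tokens in total on every input and every choice of coins. Its *cost* is
$$M=W+D+m.$$
Discrete-time UDM samplers and greedy LED are editing decoders.

A *masked decoder* starts from masks, only replaces masks by tokens of a vocabulary $\mathcal V$, and stops when no mask is left. We write $S$ for its number of tokens. It is *any-order* if it unmasks at least one token in every round. It has *block size* $B$ if, in addition, its canvas is cut into consecutive blocks of $B$ positions and it always writes in the leftmost unfinished block. Block size one is left-to-right decoding. A deterministic masked decoder can be run by confidence thresholding: predict a point mass at the positions to be written and the uniform distribution elsewhere.

The *schedule* of a run is the sequence of sets of positions unmasked in successive rounds. The *schedule complexity* $J$ is the least number such that, for each fixed choice of coins, at most $2^J$ schedules occur over all inputs.

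- Left-to-right decoding has $J=0$.
- The standard ancestral MDM sampler has $J=0$, because coins alone decide when each position is revealed. This is the sampler with zero schedule-matching loss in Zhou et al. (2026, Theorem 3.1).
- Block size $B$ gives $J\le S\log B$, because each position is written in one of the at most $B$ rounds of its block.

### 2.2 Circuit Complexity

$\mathsf{AC}^0$ consists of nonuniform circuits of constant depth and polynomial size with NOT gates and unbounded fan-in AND and OR gates. $\mathsf{TC}^0$ also allows MAJORITY gates. Li et al. (2024) show that constant-depth transformers of polynomial width correspond to $\mathsf{AC}^0$ at constant precision and to $\mathsf{TC}^0$ at logarithmic fixed-point precision. Like Jiang et al. (2025) and Zhang et al. (2026), we state our results for circuit denoisers.

Let $\mathsf T_{\rm EDIT}[M]$ be the class of Boolean functions computed by deterministic $\mathsf{AC}^0$ editing decoders of cost $O(M)$. Let $\mathsf T_{\rm MDM}[M]$ and $\mathsf T_{\rm ARM}[M]$ be the corresponding classes for any-order and left-to-right decoders with $O(M)$ tokens.

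## 3 Schedule-Expressivity Trade-off

### 3.1 Adaptive Masking Simulates Rewriting.

A change specifies a token and an address. The following theorem shows that a masked decoder need not spell out the address.

**Theorem 3.1.** *For every editing decoder of cost $M=W+D+m$, there is an any-order decoder with $O(M)$ tokens whose last $W$ tokens have, on every input, exactly the distribution of the editing decoder's final canvas. It ignores the round number, and it is deterministic if the editing decoder is.*

*If $\Phi$ is in $\mathsf{TC}^0$, the new denoiser can be taken in $\mathsf{TC}^0$ with at most $2D+1$ rounds. If $\Phi$ is in $\mathsf{AC}^0$, it can be taken in $\mathsf{AC}^0$ with $O(M)$ rounds.*

In particular, if $D=O(W)$ and tokens are revised $O(1)$ times on average, a canvas longer by a constant factor replaces revision. The revisions may concentrate on positions that are unknown in advance. When $m\gg W$, editing can still save space, since the simulation pays for every change.

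### 3.2 Blocks Cost a Logarithmic Factor.

A *black-box simulator* is a masked decoder that knows $W,D,m$ and sees a deterministic $\Phi$ only as an oracle. In each round it may compute without limit and make $M^c$ oracle calls in at most $c$ adaptive batches, where $c$ is a constant. For every $\Phi$ with these parameters, it must output the final canvas with probability at least $2/3$. This covers every constant-depth, polynomial-size circuit built around copies of $\Phi$, at any precision.

**Theorem 3.2.**

*(a) For $1\le B\le M$, every deterministic editing decoder of cost $M$ is simulated by a deterministic decoder with block size $B$ and $O(M\log(2M/B))$ tokens. The new denoiser is an $\mathsf{AC}^0$ circuit with one call to $\Phi$.*

*(b) Let $M$ be large and $B\le M/\log^2M$. For suitable $W,D,m$ with sum at most $M$, every black-box simulator with block size $B$ uses $\Omega(M\log(M/B))$ tokens. This remains true if it keeps arbitrary rewritable memory while working on a block and discards it when the block is committed.*

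For this purpose, blocks of size $M^{0.99}$ are within a constant factor of left-to-right decoding. The last clause covers the LED decoding scheme with a constant number of lookahead steps.

### 3.3 Fixed Schedules Lose Expressivity.

A decoder that exploits the structure of a task might avoid a black-box bound. The next theorem rules this out at constant precision for fixed schedules.

Fix $\varepsilon\in(0,1)$, let $a=\lfloor(\varepsilon/2)\log n\rfloor$, and let $\log^2n\le k\le n^{1-\varepsilon}$. The input of *pointer chasing*, $\mathrm{PC}_k$, consists of tables $\pi_1,\dots,\pi_k:\{0,1\}^a\to\{0,1\}^a$, padded to $n$ bits. The output is the first bit of $\pi_k(\cdots\pi_1(0^a))$.

**Theorem 3.3.** *Every masked decoder with an $\mathsf{AC}^0$ denoiser that computes $\mathrm{PC}_k$ with error at most $1/3$ on every input satisfies*
$$S+J=\Omega(k\log n).$$
*The constant depends on $\varepsilon$, the vocabulary, the depth, and the polynomial bounds on size and rounds. For $\mathsf{AC}^0$ denoisers, the number of tokens needed is as follows.*

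| Decoding rule | Tokens |
|---|---|
| Any schedule with $J=0$, even a parallel one | $\Omega(k\log n)$ |
| Left to right, or constant block size | $\Theta(k\log n)$ |
| Block size $B$, for $\log^2n\le B\le k$ | $\Theta(k\log n/\log B)$ |
| Any order | $\Theta(k\log n/\log k)$ |

**Corollary 3.4.** *For $\log^3n\le M\le n^{1-\varepsilon}$,*
$$\mathsf T_{\rm EDIT}[M]=\mathsf T_{\rm MDM}[M]\subseteq\mathsf T_{\rm ARM}[M\log M],$$
*and $\mathsf T_{\rm MDM}[M]\not\subseteq\mathsf T_{\rm ARM}[S]$ whenever $S=o(M\log M)$. This holds even if the any-order decoder writes only one token per round.*

Lower bounds on chain-of-thought length are known for hard attention (Amiri et al., 2025) and for bounded-bandwidth models (Tomlinson et al., 2026). Circuit lower bounds for following short paths include those of Beame et al. (1998) and Chen et al. (2016). Theorem 3.3 requires a correlation bound of $2^{-\Omega(k\log n)}$, since losing a logarithmic factor in the exponent would erase the separation. We obtain it from a multi-switching lemma for words stored at hidden addresses.

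## 4 Proposed Construction: Write-Once Editing

The construction keeps, for each position of the editing decoder, the list of tokens written there. This is a rewriting code in the tradition of Rivest and Shamir (1982), and it is closest to flash and trajectory codes (Mahdavifar et al., 2009; Jiang et al., 2010). We need linear size, constant-depth addressing and independent parallel updates together, so we build the code from scratch.

### 4.1 Storage

The *store* holds $q$ append-only lists with at most $N$ items in total. It consists of write-once *cells*. Each cell holds one item or one bookkeeping bit.

**Lemma 4.1.** *Let $g$ be a power of two. An array of $64g$ masked cells can serve $g$ lists whose demands $\ell_1,\dots,\ell_g$ grow over time subject to $\sum_i\ell_i\le2g$. List $i$ is allocated its own sequence of at least $\ell_i$ cells. Raising the demands only extends these sequences by masked cells and writes bits into masked cells outside them. The allocation can be read from the array.*

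Let $g$ be the least power of two with $g\ge\log(2q)$. Split the lists into groups of $g$, padding the last group with empty lists. A *frame* consists of $g$ label cells that name a group and a *body* of $64g$ cells managed by Lemma 4.1. Frames are opened from left to right. A list is the concatenation of its items over the frames of its group, and the last such frame is *current*.

The store is *ready* if every group has a current frame that holds at most $g$ items and gives each of its lists an allocated masked cell. The first such cell of a list is its *reserved* cell. *Maintenance* restores readiness in two ways:

1. In each current frame with at most $g$ items, raise each list's demand to one more than its number of items there.
2. For each group without such a frame, open a new frame with all demands equal to one.

### 4.2 Inference

For Theorem 3.1, take $q=W$ and $N=m$, with one token per cell. Add a unary clock of $D$ cells and an output region of $W$ cells. The *decoded canvas* $y$ has as its $i$-th token the last item of list $i$, or the initial token if that list is empty. The vocabulary contains $0$, $1$, a new blank, and all symbols of the editing decoder. Its mask, if it has one, is treated as an ordinary token.

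**Algorithm 1** (one round of write-once editing). Let $t$ be the clock value.

1. If $t=D$, copy $y$ to the output region and fill all other masks with blanks.
2. Otherwise, if the store is not ready, perform maintenance.
3. Otherwise, advance the clock. In parallel, the reserved cell of each list $i$ evaluates $\sigma=\Phi_i(x,y,t,\cdot)$ with its own coins. It stays masked if $\sigma=y_i$ and becomes $\sigma$ otherwise.

## 5 Conclusion

When every token change is counted, adaptive masking and editing have the same power up to a constant factor. For $\mathsf{AC}^0$ denoisers over a fixed vocabulary, an input-independent schedule loses a logarithmic factor, and left-to-right decoding of Boolean functions loses no more than that. For $\mathsf{TC}^0$ denoisers, our lower bound is only for black-box simulation. It is also open whether the overhead $\log(M/B)$ holds unconditionally for an explicit function; Theorem 3.3 gives $\log M/\log(2B)$.

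# Appendix

## A Proof of Theorem 3.1

**Proof of Lemma 4.1.** Put the lists at the leaves of a complete binary tree. Each node owns a sequence of cells, and the root owns the whole array. A node $u$ of height $h\ge1$ cuts its sequence into *slots*, each made of one header cell and a *page* of $h^2$ cells. A slot is *open* if its header is unmasked. For $\beta\in\{0,1\}$, the child $u\beta$ owns, in order, the pages of the open slots with header $\beta$. Thus the array determines the allocation.

Extend the demands to internal nodes by
$$\ell(u)=(h^2+1)\left(\lceil\ell(u0)/h^2\rceil+\lceil\ell(u1)/h^2\rceil\right).$$
Let $\Sigma_h$ be the total demand at height $h$. There are $g/2^h$ nodes at that height, so
$$\Sigma_h\le(1+h^{-2})\Sigma_{h-1}+2(h^2+1)g/2^h.$$
We have $\prod_{h\ge1}(1+h^{-2})=\sinh(\pi)/\pi<4$ and $\sum_{h\ge1}(h^2+1)/2^h=7$. Hence the demand of the root is at most $4(2g+14g)=64g$.

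We maintain the invariant that the open slots of $u$ form a prefix of its sequence, and that exactly $\lceil\ell(u\beta)/h^2\rceil$ of them have header $\beta$. When demands rise, restore it from the root downward. Once its parent has been treated, $u$ owns at least $\ell(u)$ cells. Those beyond its open slots are masked, because nothing below $u$ writes there. So $u$ can open the next slots with the required headers. This appends masked pages to its children's sequences and gives each child enough cells. ∎

**Size.** A frame is replaced only when it holds more than $g$ items. Hence at most $\lceil q/g\rceil+N/g$ frames are opened. Demands are raised only in frames with at most $g$ items, so they sum to at most $2g$, as Lemma 4.1 requires. Since $g\le2q$, the store needs at most
$$65(3q+N)\ \text{cells}.\tag{1}$$
With the clock and the output region, Algorithm 1 uses $O(M)$ tokens.

**Depth.** The *pattern* of a body records, for each cell, whether it holds a mask, $0$, $1$ or something else. There are $4^{64g}=\mathrm{poly}(q)$ patterns, so every function of the pattern has a polynomial-size DNF. These functions include the owner and rank of each cell, the number of items, the reserved cells, and the headers to be written during maintenance.

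Comparing labels and selecting the first or last object with a given property are in $\mathsf{AC}^0$. So the decoded canvas, the clock value, readiness and the owner of each reserved cell are in $\mathsf{AC}^0$. In step 3, each cell runs a copy of every $\Phi_i$ on its own coins and selects the copy for its owner.

It remains to assign new frames. In $\mathsf{TC}^0$, count the groups that need a frame and give the $j$-th of them the $j$-th unused frame. In $\mathsf{AC}^0$, serve only the first such group in each round.

**Correctness.** Maintenance does not change the decoded canvas or the clock. In step 3, distinct lists have distinct reserved cells and hence independent coins. The decoded canvas therefore makes exactly one transition of the editing decoder. By induction, its whole trajectory has the right law, and step 1 outputs its last value.

**Rounds.** In $\mathsf{TC}^0$, at most one maintenance round precedes each execution of step 3, which gives $2D+1$ rounds. In $\mathsf{AC}^0$, there is at most one further round per frame. Every round writes a clock cell, a header, a label or an output token. ∎

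## B Proof of Theorem 3.2

### B.1 Upper bound

**Lemma B.1.** *A deterministic editing decoder can be simulated by one with $2W+2D$ positions that changes one token per round and makes at most $2m+2D$ changes. The new denoiser ignores the round number and is an $\mathsf{AC}^0$ circuit with one call to $\Phi$. If the original decoder is masked, so is the new one.*

*Proof.* Keep a unary clock of $2D$ cells, a pending copy $z$ of the canvas, and a main copy $y$. When the clock shows $2t$, correct the first position where $z$ differs from $\Phi(x,y,t)$. When it shows $2t+1$, correct the first position where $y$ differs from $z$. In either case, advance the clock if there is no such position. If the original decoder has stopped, treat $\Phi$ as the identity. ∎

Apply the lemma, so that there are at most $2M$ positions and $2M$ changes. Put
$$\lambda=\lceil32\log(2M/B)\rceil,\qquad q=\lfloor B/(260\lambda)\rfloor.$$

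If $q=0$, then $B=O(\log M)$ and $\lambda=\Theta(\log M)$. Write each change from left to right as an address followed by a token. The current canvas is recovered in $\mathsf{AC}^0$ from the last complete record for each address. This uses $O(M\log M)$ tokens.

If $q\ge1$, split the positions into $q$ buckets of size at most $\lceil2M/q\rceil$. Each block holds a store with one list per bucket, capacity $N=q$, and $\lambda$ tokens per cell. A bookkeeping bit is repeated to fill its cell. By (1), the store fits in the block.

A change is appended to its bucket's list as an offset and a token. Since $q\ge B/(520\lambda)$, this item has length at most
$$\log(2M/B)+\log(520\lambda)+3\le\lambda.$$
After $q$ items, fill the block's masks with blanks and move to the next block. Blanks are read as masks from then on.

The current token at a position is given by its last item in the last block that has one, or is the initial token if there is none. This is in $\mathsf{AC}^0$ as in Appendix A. When the run ends, blank the remaining storage and write the output. At most $2M/q+1$ storage blocks are needed, so the total is $O(M\lambda)$ tokens. This proves (a).

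### B.2 Lower bound

Given the committed tokens as a hint, all blocks can be replayed in parallel. We show that a shallow algorithm needs a long hint to touch much of a random walk. Replaying with a hint is a standard device for parallel random oracles (Alwen and Serbinenko, 2015).

Let $W=\lfloor M/2\rfloor$ and $D=m=\lfloor W/2\rfloor$. Choose $\pi:\{0,\dots,D-1\}\times\{0,1\}^W\to[W]$ uniformly at random. The editing decoder is
$$y_0=0,\qquad i_t=\pi(t,y_t),\qquad y_{t+1}=y_t\oplus e_{i_t}.$$
The *flips* $i_t$ are independent and uniform. Call the pairs $(t,y_t)$ the *path entries*. Consider a simulator with $S$ tokens, where we may assume $S\le W^2$. Set
$$\Lambda=cB,\quad L=\lceil\log W\rceil,\quad H=\lfloor D/L\rfloor,\quad\delta=64\Lambda,\quad\Delta=(2\delta+1)L.$$
The assumption on $B$ gives $\delta\le H$ for large $M$, and $\Delta/W=O(\sqrt{B/W})=o(1)$. Divide the first $HL$ times into $H$ consecutive *windows* of length $L$.

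**Step 1: many windows are touched.** Call time $t$ *pivotal* if changing $\pi(t,y_t)$ to $i_t+1 \pmod W$ changes $y_D$. Until the original and altered walks meet, they use independent uniform flips. To meet after $j$ further steps, $2j$ uniform flips must sum to a given vector. By Cauchy–Schwarz, this is at most as likely as summing to zero. That requires the flips to pair up, which has probability at most $(2j-1)!!/W^j\le(j/W)^j$. Since $\sum_{j=1}^{D}(j/W)^j=o(1)$, each time is pivotal with probability $1-o(1)$.

The simulator must query a pivotal entry with probability at least $1/3$, because it is correct with probability $2/3$ on both oracles. Call a window *touched* if one of its path entries is queried. The expected fraction of touched windows is at least $1/3-o(1)$. So at least $H/8$ windows are touched with probability at least $1/5$.

Call a flip *repeated* if the same position is flipped at another time within distance $\Delta$. The expected number of repeated flips is at most $2D\Delta/W=o(D)$. By Markov's inequality, we can fix the simulator's coins so that the following event $\mathcal G$ has probability at least $1/6$ over $\pi$:

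> At least $H/8$ windows are touched, and at most $D/100$ flips are repeated.

**Step 2: parallel replay.** A *hint* consists of $S$ tokens and the number of rounds spent in each block. There are at most $(2|\mathcal V|)^S$ hints. Given a hint, run all blocks in parallel, each from the prefix and round number that the hint supplies. This algorithm has $\Lambda$ *layers* of queries. Pad the layers to a fixed size, so that there are $Q=\mathrm{poly}(W)$ queries in all. For the true hint, it makes all queries of the simulator. From now on, "touched" refers to this replay.

The *anchor* of a touched window is the first query to one of its path entries. Call the window *bracketed* if, within $\delta$ windows on each side, there is another window whose anchor lies in the same layer or an earlier one.

For a fixed layer and side, the windows that fail this test are more than $\delta$ apart. So at most $2\Lambda\lceil H/\delta\rceil\le H/16$ touched windows are not bracketed. On $\mathcal G$, at least $H/16$ windows are therefore bracketed.

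For a bracketed window $h$, take the nearest qualifying anchor on each side. Let $Z_h$ be the set of positions where their canvases differ. Their times are at most $\Delta$ apart, so $|Z_h|\le\Delta$, and every non-repeated flip of the window lies in $Z_h$. Thus, on $\mathcal G$, at least $HL/16-D/100\ge D/20$ flips lie in the sets $Z_h$ of their windows.

**Step 3: this is unlikely for a fixed hint.** A *naming* assigns to each window either "untouched" or the index of its anchor. There are at most $(Q+1)^H=2^{O(W)}$ namings. Fix a hint and a naming. This fixes the bracketed windows and their qualifying anchors. Define $Z_h$ from the named queries, replacing it by $\varnothing$ if it has more than $\Delta$ elements.

Let $s$ assign a flip to every time in the named windows. Starting from a window's named query $(t,y)$ and applying these flips forward and backward gives $L$ *candidate entries*. Let $E_s$ be the event that:

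1. each named query has its time in the right window, and $\pi$ takes the values prescribed by $s$ on the candidate entries;
2. no candidate entry is queried in a layer before that of its window's named query;
3. at least $D/20$ flips of $s$ lie in the sets $Z_h$ of their windows.

By Step 2, $\mathcal G$ implies $E_s$ for some hint, naming and $s$.

To bound $\sum_s\Pr[E_s]$, run the replay with a lazily sampled oracle. In each layer, once the queries are fixed and before they are answered, draw uniform flips for the windows named in that layer. Program their candidate entries with those flips. Abort if a named query has the wrong time or a candidate entry was queried in an earlier layer.

Candidate entries are distinct, because they have distinct times. Fix $s$ and a transcript consistent with conditions 1 and 2. In both the real and the programmed experiment, this outcome has probability $W^{-v}$, where $v$ is the number of distinct entries that are queried or are candidates. Hence $\sum_s\Pr[E_s]$ is the probability that the programmed experiment does not abort and satisfies condition 3.

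In that experiment, $Z_h$ is determined before the flips of window $h$ are drawn. Each flip therefore lands in its set with conditional probability at most $\Delta/W$, and
$$\sum_s\Pr[E_s]\le2^D(\Delta/W)^{D/20}.$$
A union bound over hints and namings gives
$$\tfrac16\le(2|\mathcal V|)^S\,2^{O(W)}\,(\Delta/W)^{D/20}.$$
Since $\Delta/W=O(\sqrt{B/W})$ and $W/B\to\infty$, we get $S=\Omega(W\log(W/B))$. The argument places no restriction on memory inside a block, so (b) follows. ∎

## C Proof of Theorem 3.3

In this appendix, variables are *words* in $\{0,1\}^b$. A *term* is a conjunction of conditions "word = value" on distinct words, and its *width* is the number of conditions. A DNF is an ordered disjunction of terms. Decision trees query whole words. All probabilities are uniform.

The gadget below is a word-valued version of the function of Andreev (1987). Removing one level of gadgets per circuit layer follows Rossman et al. (2015). The common decision tree comes from multi-switching lemmas (Impagliazzo et al., 2012; Håstad, 2014), and the advice comes from the encoding argument of Razborov (1995). That encoding does not apply directly, because here the fixed words determine which words are free.

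### C.1 The first satisfied term

The next lemma replaces the usual count of restrictions. Its use of a mild random restriction adapts an idea of Lovett et al. (2020).

**Lemma C.1.** *Let $T_1,T_2,\dots$ be a finite list of terms of width at most $w$, and let $I$ be the index of the first satisfied term, if there is one. Suppose events $A_j$ satisfy $\Pr[A_j\mid T_j]\le\beta$. Then*
$$\Pr[I\text{ exists and }A_I\text{ holds}]\le2^w\sqrt\beta.$$

*Proof.* Let $p_j=\Pr[I=j]$ and $q_j=\Pr[T_j]$. Choose a uniformly random set $U$ of words. Let $I_U$ be the index of the first satisfied term that uses only words in $U$.

Fix $j$, and let $O$ be the set of words outside $T_j$. Let $E$ be the set of assignments to $O$ that, together with $T_j$, give $I=j$. Its density is $p_j/q_j$. For $U'\subseteq O$, let $\mu(U')$ be the density of the projection of $E$ to $U'$. The set $E$ lies in the product of two complementary projections, so
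$$\mu(U')\,\mu(O\setminus U')\ge p_j/q_j.$$
By the AM–GM inequality, the average of $\mu(U')$ over all $U'$ is at least $\sqrt{p_j/q_j}$.

Suppose that $T_j$ is satisfied, that its words lie in $U$, and that the input agrees on $U\cap O$ with some member of $E$. Then no earlier term inside $U$ is satisfied, so $I_U=j$. Therefore
$$\Pr[I_U=j]\ge2^{-w}q_j\sqrt{p_j/q_j},$$
and summing over $j$ gives $\sum_j\sqrt{p_jq_j}\le2^w$. Finally,
$$\Pr[I=j,\ A_j]\le\min(p_j,\beta q_j)\le\sqrt{\beta p_jq_j}.$$
Sum over $j$. ∎

### C.2 Switching with hidden addresses

Fix an integer $1\le R\le b$. A *gadget* has $17R$ *share* words and $2^{17b}$ *data* words. Its *address* consists of 17 digits, each the XOR of its own $R$ shares. Its *value* is the data word at that address, which we call *selected*.

Given finitely many disjoint gadgets, let $\rho$ fix all words at random except the selected ones. Completing $\rho$ with uniform values gives a uniform input.

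**Lemma C.2.** *Take at most $2^{bR}$ DNFs of width at most $R$, and an integer $\ell\ge1$. With probability at least $1-2^{-b\ell}$ over $\rho$, there is a decision tree of depth at most $\ell$ on the gadget values such that, at each leaf, every restricted DNF has a decision tree of depth at most $R$.*

*Proof.* The *canonical tree* of a restricted DNF finds the first term that is not falsified, queries its unset words, and repeats until the value is known.

Build the common tree in stages. At a node where some canonical tree has a path with more than $R$ queries, choose such a path, query all its words, and continue at each child. Stop when no such path exists.

Suppose a branch of the common tree makes $u>\ell$ queries. Its stages give a *witness of size $u$*. This is the sequence of terms $T_1,\dots,T_v$ queried along the chosen canonical paths. Each term contributes a nonempty set of new words, so $v\le u$. Each new word has two values: $\eta$ on the canonical path and $\sigma$ on the common branch.

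Each $T_h$ is the first term of its DNF that is not falsified by $\rho$, the $\sigma$-values of earlier stages, and the $\eta$-values of earlier terms in its own stage.

*Advice.* The advice of a witness consists of four parts.

- The places within each term of its new words: at most $2^{Ru}$ possibilities.
- The stage boundaries: at most $2^u$ possibilities.
- The DNF of each stage: at most $2^{bu}$ possibilities, since there are at most $u/R$ stages.
- The values $\eta$ and $\sigma$: at most $2^{2bu}$ possibilities.

Fix an advice. Consider tuples $(T_1,\dots,T_v)$ of terms from the indicated DNFs such that the indicated places hold data words of $u$ distinct gadgets. Call these words *marked*.

For a full input $z$, form $z^{(h)}$ by overwriting the marked words of $T_1,\dots,T_{h-1}$. Use $\sigma$ for words from stages before that of $T_h$, and $\eta$ for words from the same stage. The tuple *matches* $z$ if $z^{(h)}$ satisfies $T_h$ for every $h$.

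For a fixed tuple, matching is either impossible or a term of width at most $Ru$ in $z$. Discard the impossible tuples and order the others lexicographically.

*Probability for one advice.* For each tuple, let $A$ be the event that all its marked words are selected. Matching fixes at most $Ru$ words, so at most $u$ address digits have all their shares fixed. Conditional on matching, at least $16u$ digits of the marked gadgets are independent and uniform. Hence $\Pr[A\mid\text{match}]\le2^{-16bu}$. By Lemma C.1, the probability that a first matching tuple exists and satisfies its event $A$ is at most
$$2^{Ru-8bu}.\tag{2}$$

*From witnesses to advice.* For each $\rho$ that has a witness of size $u$, fix one such witness. With probability $2^{-bu}$, a uniform completion $z$ gives each new word the value required by the term that introduced it. In that case the witness tuple matches $z$ under its own advice, and its marked words are selected.

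It is also the first matching tuple. Suppose that a smaller tuple first differs from it at index $h$. The two tuples then have the same $z^{(h)}$. This input extends the partial assignment under which all terms before $T_h$ in that DNF are falsified. So the smaller tuple does not match.

Combining this with (2) and the count of advices,
$$\Pr[\rho\text{ has a witness of size }u]\le2^{bu}\cdot2^{(R+1+3b)u}\cdot2^{(R-8b)u}\le2^{-bu},$$
where we used $2R+1\le3b$. Summing over $u>\ell$ gives at most $2^{-b\ell}$. ∎

### C.3 A correlation bound

Let $F_0$ be the XOR of the first bits of $K$ words. Obtain $F_{j+1}$ from $F_j$ by replacing every word with the value of a fresh gadget.

A *layered circuit of depth $d$* has $d$ layers of AND and OR gates, with a single AND gate on top. The first layer reads decision trees of depth at most $R$. Every other layer reads the layer below it. Size counts the gates.

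**Lemma C.3.** *Let $d,\ell\ge1$ and $3^{d-1}\ell+R<K$. Every layered circuit $C$ of depth $d$ and size at most $2^{bR}-d^2$, viewed as a $\{0,1\}$-valued function, satisfies*
$$\left|\mathbb E\left[C\cdot(-1)^{F_d}\right]\right|\le2^{1-b\ell}.$$

*Proof.* Each first-layer gate is a DNF of width at most $R$, or the negation of one. Apply Lemma C.2 to these DNFs and the last level of gadgets. The restriction turns $F_d$ into $F_{d-1}$. Restrictions for which the lemma fails contribute at most $2^{-b\ell}$. Fix any other restriction.

If $d=1$, the restricted circuit has a decision tree of depth at most $\ell+R<K$. Its correlation with $(-1)^{F_0}$ is zero.

If $d>1$, write the restricted circuit as a sum over the at most $2^{b\ell}$ leaves of the common tree. At each leaf, replace the first-layer gates by decision trees of depth at most $R$. Feed the indicator of the leaf to the top AND gate, using at most one new gate per layer. Each summand is then a layered circuit of depth $d-1$ and size at most $2^{bR}-(d-1)^2$. By induction with $3\ell$ in place of $\ell$, the total correlation is at most
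$$2^{-b\ell}+2^{b\ell}\cdot2^{1-3b\ell}\le2^{1-b\ell}.\qquad∎$$

### C.4 Lower bounds for decoders

**Embedding $F_d$ in pointer chasing.** Evaluate $F_d$ depth first, using a $b$-bit accumulator and one address register of $17b$ bits per level. All registers start at zero. To XOR the value of a gadget into a destination:

1. Recursively XOR each share into the appropriate digit of this level's address register.
2. Recursively XOR the selected data word into the destination.
3. Clear this level's address register.

Applying this to the $K$ top words, with the accumulator as destination, reads $K(17R+1)^d$ input words. The order of operations is fixed. The word read at each step is determined by the step number and the registers.

Suppose that $(17d+1)b\le a$ and $K(17R+1)^d\le k$. Let a pointer encode the registers, with the accumulator first. Let $\pi_i(p)$ be the result of performing the $i$-th read, and any clearing that follows it, from register contents $p$. Pad with identity tables. Then $\mathrm{PC}_k$ evaluates to $F_d$, and each bit of the tables depends on at most one input word of $F_d$.

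**Trajectories are circuits.** Fix the decoder's coins and a sequence of canvases $y^0,y^1,\dots$. The decoder follows this trajectory exactly when
$$\bigwedge_t\left[\Phi(x,y^t,t,\omega_t)=y^{t+1}\right].$$
This is an $\mathsf{AC}^0$ condition on $x$. After pushing negations to the inputs and layering, it has an AND gate on top, constant depth $d$, and size at most $n^c$. The constants do not depend on the coins or the trajectory. Choose
$$b=\left\lfloor\frac a{17d+1}\right\rfloor,\quad R=\left\lceil\frac{\log(n^c+d^2)}b\right\rceil,\quad K=\left\lfloor\frac k{(17R+1)^d}\right\rfloor,\quad\ell=\left\lfloor\frac K{3^d}\right\rfloor.$$
Then $b=\Theta(\log n)$, $R=O(1)$ and $\ell=\Theta(k)$. For large $n$, we have $R\le b$ and $3^{d-1}\ell+R<K$. Substituting the embedding makes each trajectory indicator a circuit to which Lemma C.3 applies.

**Counting.** Fix coins for which the decoder errs on at most a third of the inputs of $F_d$. A masked trajectory is determined by its schedule and its final canvas, so at most $2^J|\mathcal V|^S$ trajectories occur. Their indicators partition the inputs, and the output is constant on each part. Therefore
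$$\tfrac13\le\mathbb E\left[(-1)^{\mathrm{output}+F_d}\right]\le2^J|\mathcal V|^S\,2^{1-b\ell}.$$
This proves $S+J=\Omega(k\log n)$.

The first three lower bounds in the table follow from $J=0$ and $J\le S\log B$. An any-order decoder has at most $S$ rounds, so $J\le S\log S$. If $S\le k\log n$, then $\log S=O(\log k)$, which gives $S=\Omega(k\log n/\log k)$. If $S>k\log n$, that bound holds already.

### C.5 Upper bounds

A left-to-right decoder writes the $k$ pointers in binary and then the answer, using $ka+1$ tokens. Each table lookup is in $\mathsf{AC}^0$. This decoder is valid for every block size.

Now let $\log^2n\le B\le k$ and $h=\lfloor(\log B)/3\rfloor$. Split a pointer into $\lceil a/h\rceil=O(\log n/\log B)$ digits of $h$ bits, and store each digit in one-hot form. This takes at most $a2^h\le B^{5/6}$ positions. An editing decoder follows one pointer by changing at most two tokens per digit.

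For a small constant $\gamma>0$, put $k'=\lfloor\gamma B\log B/\log n\rfloor$. Loading a pointer and following $k'$ steps has editing cost $O(\gamma B)+o(B)$. By Theorem 3.1, a masked simulation of this fits in one block and leaves the new pointer at the end of the block. The next block reads that pointer as part of its input. Chaining $\lceil k/k'\rceil$ blocks and writing the answer takes $O(k\log n/\log B)$ tokens. Taking $B=k$ gives the any-order bound. This completes the proof of Theorem 3.3. ∎

## D Proof of Corollary 3.4

An any-order decoder with $S$ tokens is an editing decoder of cost at most $3S$. Together with Theorem 3.1, this gives the equality. Theorem 3.2(a) with $B=1$ gives the inclusion.

For the separation, take $k=\lfloor M\log M/\log n\rfloor$. Then $\log^2n\le k\le n^{1-\varepsilon}$ and $\log k=\Theta(\log M)$. By Theorem 3.3, $\mathrm{PC}_k$ is computed with $O(M)$ any-order tokens and needs $\Omega(M\log M)$ left-to-right tokens. Lemma B.1 converts every deterministic any-order decoder into one that writes a single token per round, at a constant-factor cost. ∎
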